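# Extreme geometric quantiles beyond the second moment barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The magnitude of an extreme geometric quantile reflects the tail index $\alpha$ of a regularly varying distribution only when $\alpha\le 2$. We show that no differentiable norm removes this barrier, whereas an arbitrarily small nonsmooth perturbation of the Euclidean norm does. For any convex loss asymptotic to a differentiable norm, and any integrable distribution not concentrated on a line, the radius of the quantile region of order $\lambda$ is at least of order $(1-\lambda)^{-1/2}$ along a sequence of levels. We then construct strictly convex norms, not orthogonally invariant, for which this radius lies between two quantiles of the norm of the data, for every distribution, up to a factor diverging as slowly as one wishes. No strictly convex norm makes this factor bounded. For the new norms, almost every direction and every $\alpha>0$, we obtain an exact equivalent of extreme quantiles under multivariate regular variation, unless the tail measure sits on one particular half-line. Weissman extrapolation then holds with exponent $1/\alpha$, and sample quantiles are consistent at intermediate levels. The extreme quantiles of these norms also determine the whole distribution.

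**AMS Subject Classifications:** 62H05, 62G32, 52A21.

**Keywords:** Extreme quantile, geometric quantile, M-quantile, multivariate regular variation, zonoid.

## 1 Introduction

The geometric quantiles of Chaudhuri (1996) attach to a random vector $X$ in $\mathbb R^d$, $d\ge2$, and to each $v$ in the open Euclidean unit ball, a minimizer $q(v)$ of
$$q\mapsto \mathbb E(\|q-X\|-\|X\|)-\langle v,q\rangle. \tag{1}$$
This problem is convex and needs no moment condition. Its solution is unique unless $X$ is concentrated on a line (Kemperman, 1987; Chaudhuri, 1996), and the function $q$ determines the distribution of $X$ (Koltchinskii, 1997). The construction is not tied to the Euclidean norm: see Chakraborty (2001) for $\ell_p$ norms, Chakraborty and Chaudhuri (2014) for Banach spaces, and Koltchinskii (1997) for general convex losses.

Extreme quantiles, obtained as $\|v\|=\lambda\uparrow1$, are expected to describe the tail of $X$. Girard and Stupfler (2017) found that they grow like $(1-\lambda)^{-1/2}$ as soon as $X$ has a finite variance, even if $X$ is bounded. Girard and Stupfler (2015) then proved that, for a regularly varying density with tail index $\alpha$, the growth exponent is $1/\min(2,\alpha)$. Their extrapolation formula, modeled on that of Weissman (1978), therefore carries no information on $\alpha$ once $\alpha>2$. We call this the *second moment barrier*.

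Later work has refined the Euclidean picture. Paindaveine and Virta (2021) weakened the assumptions under which extreme quantiles diverge. Singha *et al.* (2023, 2026) obtained sample versions, higher-order expansions and moment-free bounds. Hallin and Konen (2024) compared geometric contours with those based on measure transportation. We know of no earlier work asking whether the barrier belongs to the Euclidean norm or to every construction of the form (1).

We answer this question. The barrier persists for every convex loss asymptotic to a differentiable norm (Theorem 1). A norm that passes it for all bounded distributions must have a dual sphere almost entirely covered by flat facets. Polyhedral norms do pass it, but their quantiles need not be unique and, in even dimension, do not determine the distribution (Theorem 2).

Our main result is that uniqueness and identifiability need not be given up. The Euclidean norm is an average of the functions $|\langle\theta,\cdot\rangle|$ over the sphere. We replace this average by a rapidly convergent series over a dense sequence of directions. The resulting norm is strictly convex, and the size of its quantile regions follows the tail of every distribution up to a slowly diverging factor (Theorem 3). In almost every direction, the limit that Girard and Stupfler (2015) obtained for $\alpha<2$ has an exact counterpart for all $\alpha>0$, under a nondegeneracy condition on the tail measure (Theorem 4). The price is orthogonal invariance of the loss, and Theorem 1 shows that it has to be paid.

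Section 2 contains the statements, Section 3 gives explicit examples, and Section 4 contains the proofs.

## 2 Main results

Throughout, $\|\cdot\|$ is the Euclidean norm, $S^{d-1}$ is its unit sphere, and $\Pi_w$ is the orthogonal projection onto $w^\perp$. Let $N$ be a norm on $\mathbb R^d$, with dual norm $N^\circ$ and dual unit ball $K=\{N^\circ\le1\}$. On $\partial K$, "almost every" refers to surface measure.

A convex function $\rho:\mathbb R^d\to\mathbb R$ is a *loss asymptotic to $N$* if $\rho(ty)/t\to N(y)$ as $t\to\infty$, for every $y$. In that case $\rho(y+h)\le\rho(y)+N(h)$ for all $y,h$. For $N^\circ(v)<1$, a *$v$-th quantile* of $X$ is a minimizer of
$$q\mapsto\varphi(q)-\langle v,q\rangle,\qquad\text{where }\varphi(q)=\mathbb E\big(\rho(q-X)-\rho(-X)\big). \tag{2}$$
Since $\varphi(q)/N(q)\to1$ as $\|q\|\to\infty$, minimizers exist, and the radius of the quantile region of order $\lambda<1$,
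$$r(\lambda)=\sup\{N(q): q\text{ is a }v\text{-th quantile for some }v\text{ with }N^\circ(v)\le\lambda\},$$
is finite. We write $q(v)$ for an arbitrary $v$-th quantile. Unless another loss is mentioned, $\rho=N$, and quantiles are then equivariant under translations and dilations.

We say that $X$ is *regularly varying* with index $\alpha>0$ and tail measure $\nu$ if $V(t)=\mathbb P(\|X\|>t)$ is regularly varying with index $-\alpha$ and $\mathbb P(X/t\in B)/V(t)\to\nu(B)$ for every Borel set $B$ bounded away from $0$ with $\nu(\partial B)=0$. Then $\nu(tB)=t^{-\alpha}\nu(B)$; see Resnick (2007). For comparison, we recall the Euclidean results of Girard and Stupfler (2015, 2017).

**Proposition 1.** *Let $N=\|\cdot\|$, let $u\in S^{d-1}$, and let $X$ have a density.*

*(i) If $X$ has a finite covariance matrix $\Sigma$, then $(1-\lambda)\|q(\lambda u)\|^2\to\frac12(\operatorname{tr}\Sigma-u'\Sigma u)$ as $\lambda\uparrow1$.*

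*(ii) If the density satisfies the regular variation condition $(M_\alpha)$ of Girard and Stupfler (2015) with $\alpha\in(0,2)$, then*
$$\frac{1-\lambda}{V(\|q(\lambda u)\|)}\to\int\Big(1+\frac{\langle y-u,u\rangle}{\|y-u\|}\Big)\nu(dy)\quad\text{as }\lambda\uparrow1.$$

Our first result shows that the rate in (i) cannot be improved by a differentiable norm.

**Theorem 1.** *Let $N$ be differentiable on $\mathbb R^d\setminus\{0\}$, and let $X$ be integrable and not concentrated on a line.*

*(i) For every loss $\rho$ asymptotic to $N$,*
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1/2}\int_0^\varepsilon r(1-s)\,ds>0,\qquad\text{and hence}\qquad\limsup_{\lambda\uparrow1}\ (1-\lambda)^{1/2}r(\lambda)>0.$$

*(ii) If $\rho=N$, then $\limsup_{\lambda\uparrow1}(1-\lambda)^{1/2}\|q(\lambda v)\|>0$ for every $v\in\partial K$ outside a null set depending only on $N$.*

*(iii) If $\rho=N$ and $X$ has a density and identity covariance matrix, then*
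$$\sup_{v\in\partial K}\ \limsup_{\lambda\uparrow1}\ (1-\lambda)\|q(\lambda v)\|^2\ge\frac{d-1}2,$$
*with equality if and only if $N$ is a multiple of the Euclidean norm.*

Part (i) covers the $\ell_p$ norms with $1<p<\infty$. It also covers every orthogonally invariant convex loss with linear growth, such as Huber's. Part (iii) says that, in this sense, Chaudhuri's choice is already the best differentiable one. It is reminiscent of the extremality of Hilbert space for the modulus of convexity (Nordlander, 1960), which is also proved on planar sections, as (i) is below.

For an arbitrary norm, the size of quantile regions is governed by one deterministic function. Define the *inflation function* of $N$ and the tail quantile function of $N(X)$ by
$$G(\varepsilon)=\sup_{X:\,N(X)\le1\text{ a.s.}}r(1-\varepsilon),\qquad U(\varepsilon)=\inf\{t\ge0:\mathbb P(N(X)>t)\le\varepsilon\}.$$
Comparing $q$ with $0$ in (2) gives $G(\varepsilon)\le2/\varepsilon$. A *facet* of $K$ is a face of dimension $d-1$, and $N$ is *polyhedral* if $K$ is a polytope.

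**Theorem 2.** *Let $N$ be any norm.*

*(i) For every $X$ and every $\varepsilon\in(0,5^{-d})$,*
$$\tfrac12\,U(5^d\varepsilon)\le r(1-\varepsilon)\le G(\varepsilon/2)\,U(\varepsilon/4). \tag{3}$$

*(ii) If $G(\varepsilon)=o(\varepsilon^{-1/2})$ as $\varepsilon\downarrow0$, then almost every point of $\partial K$ lies in a facet.*

*(iii) $G$ is bounded if and only if $N$ is polyhedral.*

*(iv) If $N$ is polyhedral, some distribution not concentrated on a line has several medians. If moreover $d$ is even, two distinct smooth, compactly supported densities have the same $v$-th quantiles for every $v$.*

For the Euclidean norm, bounds in the spirit of (3) are given by Singha *et al.* (2026). Part (iii) is related to the local characterizations of polytopes by Klee (1959). A parity phenomenon like that in (iv) was found for the maximum norm by Gorin and Koldobskii (1987).

Theorem 2 suggests looking for a strictly convex norm whose dual ball has infinitely many facets. Let $(\theta_j)_{j\ge1}$ be a dense sequence in $S^{d-1}$, any $d$ terms of which are linearly independent, and let $(a_j)$ be positive and summable. We call
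$$N(y)=\sum_{j\ge1}a_j|\langle\theta_j,y\rangle| \tag{4}$$
a *sliced norm*. Its dual ball is the zonoid $K=\sum_ja_j[-\theta_j,\theta_j]$; see Schneider (2014). Problem (2) then couples the univariate quantile problems of the projections $\langle\theta_j,X\rangle$, which Kong and Mizera (2012) consider one direction at a time.

For $n\ge d$, let $\Delta_n\in(0,1]$ be the largest number such that
$$\max_{i\in I}|\langle\theta_i,y\rangle|\ge\Delta_n\|y\|\quad\text{for all }y\in\mathbb R^d\text{ and all }I\subset\{1,\dots,n\}\text{ with }|I|=d. \tag{5}$$
The sequence $(\Delta_n)$ is nonincreasing. We work under the following condition.

$(S)$ $N$ is a sliced norm and $\sum_{j\ge d}a_j\Delta_j^{-\beta}<\infty$ for every $\beta>0$.

**Theorem 3.** *(i) If $(S)$ holds, then $N$ is strictly convex and $G(\varepsilon)=o(\varepsilon^{-\eta})$ as $\varepsilon\downarrow 0$, for every $\eta>0$. If $X$ is not concentrated on a line, $q(v)$ is unique and continuous in $v$.*

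*(ii) Let $\delta\in(0,1)$, and let $g$ be any function with $g(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. There is a norm satisfying $(S)$ such that $(1-\delta)\|\cdot\|\le N\le(1+\delta)\|\cdot\|$ and $G(\varepsilon)\le g(\varepsilon)$ for all small $\varepsilon$.*

Together with (3), this ties the radius of the quantile regions to the univariate quantiles of $N(X)$ for all distributions at once, including light-tailed and empirical ones. The factor $g$ may be, say, $\log\log(1/\varepsilon)$. By Theorem 2(iii), no strictly convex norm allows a constant.

We turn to exact asymptotics. Let $N$ be a sliced norm, let $I$ be a set of $d-1$ indices, and let $w$ be one of the two unit vectors orthogonal to $(\theta_i)_{i\in I}$. For $j\notin I$, put $c_j=\langle\theta_j,w\rangle\neq0$ and $s_j=\operatorname{sign}c_j$. Denote by $\Omega$ the set of all vectors
$$v=\sum_{j\notin I}a_js_j\theta_j+\sum_{i\in I}a_i\tau_i\theta_i,\qquad\tau\in(-1,1)^I, \tag{6}$$
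as $I$, $w$ and $\tau$ vary. By Lemma 4 below, $\Omega$ is an open subset of $\partial K$ with full measure, and $v\in\Omega$ determines $(I,w,\tau)$.

**Theorem 4.** *Assume $(S)$ and let $v\in\Omega$ be given by (6).*

*(i) For every $X$, the vector $\Pi_wq(\lambda v)$ stays bounded as $\lambda\uparrow1$. For $i\in I$, every limit point of $\langle\theta_i,q(\lambda v)\rangle$ is a quantile of order $(1+\tau_i)/2$ of $\langle\theta_i,X\rangle$.*

*(ii) Let $X$ be regularly varying with any index $\alpha>0$, and assume that $\nu$ is not concentrated on the half-line $\{-tw:t>0\}$. Then, as $\lambda\uparrow1$, we have $\|q(\lambda v)\|\to\infty$, $q(\lambda v)/\|q(\lambda v)\|\to w$ and*
$$\frac{1-\lambda}{V(\|q(\lambda v)\|)}\to A:=\frac2{N(w)}\sum_{j\notin I}a_j|c_j|^{1-\alpha}\,\nu\{y:s_j\langle\theta_j,y\rangle>1\}\in(0,\infty). \tag{7}$$

*(iii) Under the assumptions of (ii), let $\widehat q_n$ denote (measurably chosen) quantiles of the empirical distribution of $n$ independent copies of $X$. If $\lambda_n\to1$ and $n(1-\lambda_n)\to\infty$, then*
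$$\frac{\|\widehat q_n(\lambda_nv)-q(\lambda_nv)\|}{\|q(\lambda_nv)\|}\to0\quad\text{in probability.}$$

Writing $\partial_w$ for the derivative in direction $w$, termwise differentiation of (4) gives
$$A=\int\Big(1-\frac{\partial_wN(w-y)}{N(w)}\Big)\nu(dy).$$
For the Euclidean norm, this expression is the integral in Proposition 1(ii), which diverges at the origin when $\alpha\ge2$. Under $(S)$ it converges for every $\alpha$. Extrapolation is thus restored with the correct exponent.

**Corollary 1.** *Under the assumptions of Theorem 4(ii), if $\lambda,\lambda'\uparrow1$ and $(1-\lambda)/(1-\lambda')$ has a positive finite limit, then*
$$q(\lambda v)=\Big(\frac{1-\lambda'}{1-\lambda}\Big)^{1/\alpha}q(\lambda'v)+o(\|q(\lambda v)\|).$$
*If $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, then*
$$\log_2\frac{\|\widehat q_n((1-\varepsilon_n)v)\|}{\|\widehat q_n((1-2\varepsilon_n)v)\|}\to\frac1\alpha\quad\text{in probability.}$$

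The new quantiles also characterize distributions, and their extremes are enough to do so.

**Corollary 2.** *Assume $(S)$, and let $q_X$ and $q_Y$ be quantile functions of two arbitrary random vectors $X$ and $Y$. If $q_X(\lambda v)-q_Y(\lambda v)\to0$ as $\lambda\uparrow1$ for almost every $v\in\partial K$, then $X$ and $Y$ have the same distribution.*

This fails for the Euclidean norm. In $\mathbb R^3$, a spherically symmetric $X$ with $\|X\|\le1$ satisfies $\mathbb E\|q-X\|=\|q\|+\mathbb E\|X\|^2/(3\|q\|)$ for $\|q\|\ge1$. Its sufficiently extreme quantiles thus depend only on $\mathbb E\|X\|^2$.

We do not claim that (7) is uniform in $v$, or that the shape of extreme contours matches that of density level sets. The limiting distribution of $\widehat q_n$ is not studied here.

## 3 Illustrations

Suitable norms are easy to produce by drawing the directions at random. The decay of the weights then sets the position of the barrier.

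**Proposition 2.** *Let the $\theta_j$ be independent and uniform on $S^{d-1}$. The following statements hold almost surely.*

*(i) If $a_j=a^j$ with $0<a<1$, then $(S)$ holds and $G(\varepsilon)=O\big((\log(1/\varepsilon))^{(d+1)(d+2)}\big)$.*

*(ii) Let $a_j=j^{1-\kappa}$ with $\kappa>2$. For every $v\in\Omega$ and every regularly varying $X$ whose tail measure is not concentrated on the line $\mathbb Rw$,*
$$\frac{\log\|q(\lambda v)\|}{\log(1/(1-\lambda))}\to\frac1{\min(\kappa,\alpha)}\quad\text{as }\lambda\uparrow1.$$

In almost every direction, the number $2$ in the exponent $1/\min(2,\alpha)$ can therefore be replaced by any larger number.

As a second illustration, consider the bivariate elliptical Pareto model used by Girard and Stupfler (2015). Here $X=R\,\Sigma^{1/2}\Theta$, where $\Sigma$ is positive definite, $\mathbb P(R>t)=t^{-\alpha}$ for $t\ge1$, and $\Theta$ is uniform on $S^1$ and independent of $R$. For large $t$,
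$$\mathbb P(\langle\theta,X\rangle>t)=m_\alpha(\theta'\Sigma\theta)^{\alpha/2}t^{-\alpha},\qquad m_\alpha=\mathbb E\max(\Theta_1,0)^\alpha.$$
The Euclidean norm requires three different expansions, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Under $(S)$, Theorem 4 gives a single one, valid for every $v\in\Omega$ and $\alpha>0$:
$$q(\lambda v)=\Bigg(\frac{2m_\alpha}{(1-\lambda)N(w)}\sum_{j\notin I}a_j|c_j|^{1-\alpha}(\theta_j'\Sigma\theta_j)^{\alpha/2}\Bigg)^{1/\alpha}(w+o(1)).$$

## 4 Proofs

Paragraph 4.1 gives two lemmas based on convex duality, and Paragraph 4.2 collects properties of sliced norms. The results of Sections 2 and 3 are then proved in order. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 4.1 Preliminary results

We use standard facts on convex functions (Rockafellar, 1970). The one-sided derivative of $N$ at $y$ in direction $h$ is written $N'(y;h)$. As a function of $h$, it is the support function of $\partial N(y)=\{v\in K:\langle v,y\rangle=N(y)\}$. When $\rho=N$, a point $q$ is a $v$-th quantile if and only if $v\in\partial\varphi(q)$, that is,
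$$\langle v,h\rangle\le\varphi'(q;h)=\mathbb EN'(q-X;h)\quad\text{for all }h\in\mathbb R^d. \tag{8}$$

For an integrable centered $X$ and $v\in K$, put
$$M(v)=\inf_q\{\mathbb E\rho(q-X)-\langle v,q\rangle\},\qquad m(v)=\inf_y\{\rho(y)-\langle v,y\rangle\}.$$
The first lemma expresses integrated quantiles through $M$ and identifies $M$ on the boundary.

**Lemma 1.** *Let $X$ be integrable and centered, let $\rho$ be asymptotic to $N$, and let $v\in\partial K$.*

*(i) The function $s\mapsto\langle v,q(sv)\rangle$ is nondecreasing, and $M(\lambda v)-M(v)=\int_\lambda^1\langle v,q(sv)\rangle\,ds$ for $0\le\lambda<1$.*

*(ii) If $v\in\partial N(w)$ for some $w\ne0$ such that $N'(w;-X)=-\langle v,X\rangle$ a.s., then $M(v)=m(v)$.*

**Proof of Lemma 1.** (i) As an infimum of affine functions, $s\mapsto M(sv)$ is concave and upper semicontinuous. It therefore tends to $M(v)\in[-\infty,\infty)$ as $s\uparrow1$. For $|s|<1$ it is finite and has $-\langle v,q(sv)\rangle$ as a supergradient. The statement follows by integration.

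(ii) Since $\mathbb EX=0$, we have $M(v)=\inf_q\mathbb E\{\rho(q-X)-\langle v,q-X\rangle\}\ge m(v)$. Conversely, taking $q=y+tw$ gives
$$M(v)\le\rho(y)-\langle v,y\rangle+\mathbb E\{N(tw-X)-N(tw)+\langle v,X\rangle\}.$$
The last integrand is bounded by $2N(X)$ and tends to $N'(w;-X)+\langle v,X\rangle=0$ as $t\to\infty$. It remains to take the infimum over $y$. ■

The second lemma converts curvature of $N$ into growth of quantiles.

**Lemma 2.** *Let $\rho=N$, and let $X$ be integrable and centered. Let $w\in S^{d-1}$ and $v\in\partial N(w)$ satisfy $N'(w;-X)=-\langle v,X\rangle$ a.s. Assume that, for a positive semidefinite matrix $H$ with kernel $\mathbb Rw$,*
$$N(w+\zeta)\ge N(w)+\langle v,\zeta\rangle+\tfrac12\langle H\zeta,\zeta\rangle+o(\|\zeta\|^2)\quad\text{as }\zeta\to0,\ \zeta\perp w.$$
*Then*
$$\limsup_{\lambda\uparrow1}\ (1-\lambda)\|q(\lambda v)\|^2\ge\frac{\mathbb E\langle HX,X\rangle}{2N(w)}.$$

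**Proof of Lemma 2.** We may assume $\mathbb E\langle HX,X\rangle>0$. Fix $\eta>0$ and put $h=N-\langle v,\cdot\rangle\ge0$. There is $\delta>0$ such that
$$h(w+\zeta)\ge\frac{\langle H\zeta,\zeta\rangle}{2(1+\eta)}\quad\text{for }\zeta\perp w,\ \|\zeta\|\le\delta. \tag{9}$$
The zero set of $h$ is a convex cone. By (9), and since $h(-w)=2N(w)>0$, it is the half-line spanned by $w$. Hence $h(y)\ge c\|y\|$ outside the cone generated by the vectors $w+\zeta$ of (9).

We claim that, for some $s_0>0$,
$$v+Hz-sw\in K\quad\text{whenever }z\perp w\text{ and }\tfrac{1+\eta}2\langle Hz,z\rangle\le s\le s_0. \tag{10}$$
We must show that $\langle Hz-sw,y\rangle\le h(y)$ for all $y$. For $y=w+\zeta$ as in (9), the left-hand side is
$$\langle Hz,\zeta\rangle-s\le\frac{\langle H\zeta,\zeta\rangle}{2(1+\eta)}\le h(y).$$
This extends to the cone by homogeneity. Outside the cone, it suffices that $\|Hz-sw\|\le c$, which holds if $s_0$ is small.

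Choose $T$ so large that $b=\mathbb E(\langle HX,X\rangle\mathbb 1_{\{\|X\|\le T\}})>0$. Let $Z$ be the centered version of $X\mathbb 1_{\{\|X\|\le T\}}$, and put $D=\langle HZ,Z\rangle$. Then $\mathbb E\langle HZ,X\rangle=b$ and $\mathbb ED\le b$. For $\varepsilon>0$, define $\gamma>0$ and $Y$ by
$$\gamma^2=\frac{2\varepsilon N(w)}{(1+2\eta)b},\qquad Y=(1-\varepsilon)v-\gamma HZ-\tfrac{1+\eta}2\gamma^2(D-\mathbb ED)\,w.$$
Write $v=N(w)w+Hz_0$ with $z_0\perp w$. Then $Y=v+Hz-sw$, where $z=-\gamma\Pi_wZ-\varepsilon z_0$ and
$$s=\varepsilon N(w)+\tfrac{1+\eta}2\gamma^2(D-\mathbb ED)\ge\tfrac{1+\eta}2\gamma^2D+\frac{\eta\,\varepsilon N(w)}{1+2\eta}.$$
As $Z$ is bounded, $\langle Hz,z\rangle=\gamma^2D+O(\varepsilon^{3/2})$ and $s=O(\varepsilon)$ uniformly. By (10), $Y\in K$ a.s. when $\varepsilon$ is small.

Therefore $N(q-X)\ge\langle Y,q-X\rangle$ for all $q$. Since $\mathbb EY=(1-\varepsilon)v$, we get
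$$M((1-\varepsilon)v)\ge-\mathbb E\langle Y,X\rangle=\gamma b+O(\varepsilon).$$
Lemma 1(ii) gives $M(v)=m(v)=0$. Using Lemma 1(i), and letting $\eta\downarrow0$ and $T\to\infty$, we obtain
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1/2}\int_{1-\varepsilon}^1\langle v,q(sv)\rangle\,ds\ge\big(2N(w)\,\mathbb E\langle HX,X\rangle\big)^{1/2}. \tag{11}$$

The integrand is nondecreasing, so it tends to infinity, and so does $\|q(\lambda v)\|$. Jensen's inequality and minimality give $N(q)-\lambda\langle v,q\rangle\le\mathbb EN(X)$ for $q=q(\lambda v)$. Every limit point of $q/\|q\|$ is thus a zero of $h$, and so equals $w$. Hence $\langle v,q(\lambda v)\rangle\sim N(w)\|q(\lambda v)\|$. If $L$ denotes the upper limit in the statement, the left-hand side of (11) is at most $2N(w)\sqrt L$, and the result follows. ■

### 4.2 Auxiliary results on sliced norms

In this paragraph, $N$ is any sliced norm. We put $R_n=\sum_{j>n}a_j$, and we let $N_-$ and $N_+$ be the minimum and maximum of $N$ on $S^{d-1}$. The next lemma is the key to Theorem 3.

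**Lemma 3.** *If $n\ge d$ and $2R_n<N_-\varepsilon$, then $G(\varepsilon)\le(N_+/N_-)\,\Delta_n^{-d-1}$.*

**Proof of Lemma 3.** Write $\Delta=\Delta_n$. Let $N(X)\le1$, so that $\|X\|\le1/N_-$. Let $q$ be a $v$-th quantile with $\|q\|>\Delta^{-d-1}/N_-$. It is enough to show that $N^\circ(v)>1-\varepsilon$.

Put $y=q/\|q\|$ and
$$J_k=\{j\le n:|\langle\theta_j,y\rangle|<\Delta^{d+1-k}\},\qquad0\le k\le d.$$
These $d+1$ sets are nested, and $|J_d|\le d-1$ by (5). Hence $J_k=J_{k+1}=:J$ for some $k\le d-1$.

Choose $I$ with $J\subset I\subset\{1,\dots,n\}$ and $|I|=d$. Define $z$ by $\langle\theta_i,z\rangle=\langle\theta_i,y\rangle$ for $i\in J$ and $\langle\theta_i,z\rangle=0$ for $i\in I\setminus J$. By (5), $\|z\|<\Delta^{d-k}\le1$, so that $w=y-z\ne0$.

For $j\in J$, we have $\langle\theta_j,w\rangle=0$. For $j\le n$ outside $J$, we have $|\langle\theta_j,y\rangle|\ge\Delta^{d-k}>\|z\|$ and $|\langle\theta_j,q\rangle|>\|X\|$. Thus $\langle\theta_j,w\rangle$ and $\langle\theta_j,q-X\rangle$ are nonzero and both have the sign of $\langle\theta_j,y\rangle$. Consequently,
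$$N'(q-X;-w)\le-\sum_{j\le n}a_j|\langle\theta_j,w\rangle|+\sum_{j>n}a_j|\langle\theta_j,w\rangle|\le-N(w)+2R_n\|w\|.$$
Applying (8) with $h=-w$ gives $N^\circ(v)\ge1-2R_n/N_->1-\varepsilon$. ■

We now check that almost every direction is of the form (6).

**Lemma 4.** *The set $\Omega$ is open in $\partial K$ and has full measure. Each $v\in\Omega$ has a unique representation (6).*

**Proof of Lemma 4.** The face of $K$ with outer normal $w$ is the sum of the corresponding faces of the segments $a_j[-\theta_j,\theta_j]$. It is therefore the parallelotope obtained by letting $\tau$ range over $[-1,1]^I$ in (6). Thus $\Omega$ is a disjoint union of relative interiors of facets, which gives openness and uniqueness.

The facets of the polytope $K_n=\sum_{j\le n}a_j[-\theta_j,\theta_j]$, $n\ge d$, are translates of those parallelotopes for which $I\subset\{1,\dots,n\}$. The area of $\partial K_n$ therefore increases to that of $\Omega$. It also converges to that of $\partial K$, because $K_n\to K$ in Hausdorff distance and surface area is continuous on convex bodies (Schneider, 2014). ■

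Fix $v\in\Omega$ as in (6), and write $X_j=\langle\theta_j,X\rangle$. For $b\in\mathbb R$, define the nonincreasing function
$$T_b(t)=2\sum_{j\notin I}a_j|c_j|\,\mathbb P(s_jX_j>t|c_j|+b).$$
The next lemma reduces the quantile problem to one dimension, uniformly over all distributions.

**Lemma 5.** *There is a function $\omega$, depending only on $N$ and $v$, with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$ and the following properties. Let $X$ be arbitrary, and let $q=tw+z$, with $z\perp w$, be a $(1-\varepsilon)v$-th quantile of $X$.*

*(i) For $i\in I$, $\langle\theta_i,q\rangle$ is a quantile of $X_i$ whose order is within $\omega(\varepsilon)$ of $(1+\tau_i)/2$.*

*(ii) If $\|z\|<b$, then $T_b(t)\le\varepsilon N(w)\le T_{-b}(t)$.*

**Proof of Lemma 5.** Put $q_j=\langle\theta_j,q\rangle$ and
$$\Lambda_j=[\,2\mathbb P(X_j<q_j)-1,\ 2\mathbb P(X_j\le q_j)-1\,].$$
Termwise differentiation shows that $\varphi'(q;\cdot)$ is the support function of the compact convex set $\sum_ja_j\Lambda_j\theta_j$. By (8), there are $\sigma_j\in\Lambda_j$ such that $(1-\varepsilon)v=\sum_ja_j\sigma_j\theta_j$. Taking the scalar product with $w$ yields
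$$\varepsilon N(w)=\sum_{j\notin I}a_j|c_j|(1-s_j\sigma_j). \tag{12}$$
All the terms are nonnegative, and $|s_j-\sigma_j|=1-s_j\sigma_j$. Subtracting (6) from the expansion of $(1-\varepsilon)v$, we get
$$\Big\|\sum_{i\in I}a_i(\sigma_i-\tau_i)\theta_i\Big\|\le\varepsilon\|v\|+\sum_{j\notin I}\min\Big(2a_j,\frac{\varepsilon N(w)}{|c_j|}\Big).$$
The right-hand side does not depend on $X$, and it tends to $0$ by dominated convergence. The vectors $\theta_i$, $i\in I$, are linearly independent, and $q_i$ is a quantile of order $(1+\sigma_i)/2$ of $X_i$. This proves (i).

For $j\notin I$,
$$\mathbb P(s_jX_j>s_jq_j)\le\frac{1-s_j\sigma_j}2\le\mathbb P(s_jX_j\ge s_jq_j),\qquad\big|s_jq_j-t|c_j|\big|\le\|z\|.$$
Inserting these bounds in (12) proves (ii). ■

It remains to find the behavior of $T_b$ under regular variation.

**Lemma 6.** *Let $X$ be regularly varying with index $\alpha$, and assume that $\sum_{j\notin I}a_j|c_j|^{1-\gamma}<\infty$ for some $\gamma>\alpha$. Then, for every $b\in\mathbb R$, $T_b(t)/V(t)\to N(w)A<\infty$ as $t\to\infty$. Moreover, $A>0$ unless $\nu$ is concentrated on $\{-tw:t>0\}$.*

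**Proof of Lemma 6.** By homogeneity, $\nu$ does not charge hyperplanes that miss the origin. Hence, for each $j\notin I$,
$$\frac{\mathbb P(s_jX_j>t|c_j|+b)}{V(t)}\to|c_j|^{-\alpha}\,\nu\{y:s_j\langle\theta_j,y\rangle>1\},$$
and the last factor is at most $1$.

By Potter's bounds (Bingham *et al.*, 1987, Theorem 1.5.6), there is $t_0>|b|$ such that $V(s)\le2(t/s)^\gamma V(t)$ for $t\ge s\ge t_0$. Let $t\ge2t_0$ and $0<x\le1$. If $tx\ge2t_0$, then $V(tx-|b|)\le V(tx/2)\le2(2/x)^\gamma V(t)$. If $tx<2t_0$, then
$$V(tx-|b|)\le1\le\frac{2(t/t_0)^\gamma V(t)}{V(t_0)}\le\frac{2(2/x)^\gamma V(t)}{V(t_0)}.$$
Taking $x=|c_j|$, we see that the $j$-th term of $T_b(t)/V(t)$ is at most $Ca_j|c_j|^{1-\gamma}$. Dominated convergence gives the limit.

If $A=0$, homogeneity shows that $\nu$-almost every $y$ satisfies $\langle\theta_j,y\rangle\le0$ for all $j$ with $c_j>0$. These $\theta_j$ are dense in the hemisphere centered at $w$, so such a $y$ is a negative multiple of $w$. ■

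### 4.3 Proof of Theorem 1

Translating $X$ translates its quantiles and does not affect the statements. We therefore assume $\mathbb EX=0$.

(i) Put $W(\varepsilon)=\int_0^\varepsilon r(1-s)\,ds$. We may assume that $W$ is finite. It is then concave and nondecreasing. Lemma 1 and the differentiability of $N$ give, for $v\in\partial K$ and $0\le\lambda\le1$,
$$M(v)=m(v),\qquad|M(\lambda v)-M(v)|\le W(1-\lambda). \tag{13}$$
Taking $\lambda=0$ shows that the upper semicontinuous function $M$ is bounded on $\partial K$.

Let $P$ be a plane contained in the linear span of the support of $X$. Then $\mathbb E|\langle h,X\rangle|\ge c\|h\|$ for all $h\in P$. Let $e_x\in P$ be the unit vector with polar angle $x$, and put $n(x)=N^\circ(e_x)$ and $v_x=e_x/n(x)\in\partial K$. For small $\gamma>0$, write
$$v_\pm=v_{x\pm\gamma},\qquad n_\pm=n(x\pm\gamma),\qquad p=\frac{n_+}{n_++n_-}.$$
Since $e_{x+\gamma}+e_{x-\gamma}=2(\cos\gamma)e_x$,
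$$pv_++(1-p)v_-=\lambda_xv_x,\qquad\lambda_x=\frac{2n(x)\cos\gamma}{n_++n_-}\in(0,1].$$
For small $\gamma$, uniformly in $x$, we have $p\in[1/4,3/4]$, and $h=v_+-v_-$ satisfies $\|h\|\ge c\gamma$.

Define a random weight with values in $[0,1]$ and mean $p$ by
$$\xi=p-\tfrac18\big(\operatorname{sign}\langle h,X\rangle-\mathbb E\operatorname{sign}\langle h,X\rangle\big).$$
By the definition of $m$, for every $q$,
$$\rho(q-X)\ge\xi\{\langle v_+,q-X\rangle+m(v_+)\}+(1-\xi)\{\langle v_-,q-X\rangle+m(v_-)\}.$$
We take expectations, and use $\mathbb E(\xi\langle h,X\rangle)=-\frac18\mathbb E|\langle h,X\rangle|$ together with (13). This gives
$$pM(v_+)+(1-p)M(v_-)+c\gamma\le M(\lambda_xv_x)\le M(v_x)+W(1-\lambda_x).$$
Multiply by $n_++n_-=2n(x)\cos\gamma+(1-\lambda_x)(n_++n_-)$. With the bounded periodic function $F(x)=n(x)M(v_x)$, we obtain
$$F(x+\gamma)+F(x-\gamma)+c\gamma\le2F(x)\cos\gamma+C(1-\lambda_x)+CW(1-\lambda_x). \tag{14}$$

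Now
$$\int_0^{2\pi}(1-\lambda_x)(n_++n_-)\,dx=2(1-\cos\gamma)\int_0^{2\pi}n(x)\,dx,$$
so the average of $1-\lambda_x$ over $x$ is at most $C_1\gamma^2$ for some constant $C_1$. Averaging (14) over $x$ and applying Jensen's inequality to $W$, we get
$$c\gamma\le C\gamma^2+CW(C_1\gamma^2)$$
for all small $\gamma$. This is the first assertion. The second follows, since $r(1-s)=o(s^{-1/2})$ would imply $W(\varepsilon)=o(\varepsilon^{1/2})$.

(ii) Almost every boundary point of a convex body belongs to a Euclidean ball contained in the body (McMullen, 1974). Let $v\in\partial K$ be such a point, and let the ball have radius $R$ and center $v-Rw$, with $w\in S^{d-1}$. A hyperplane supporting $K$ at $v$ also supports the ball, so $v\in\partial N(w)$. Comparing support functions gives
$$N(y)\ge\langle v-Rw,y\rangle+R\|y\|\quad\text{for all }y. \tag{15}$$
Lemma 2 thus applies with $H=R\,\Pi_w$. Finally, $\mathbb E\|\Pi_wX\|^2>0$ because $X$ is not concentrated on a line.

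(iii) If $N$ is a multiple of $\|\cdot\|$, equality follows from Proposition 1(i). Otherwise, let $N_-=\min_{S^{d-1}}N$. For some $\eta>0$, the open set $O=\{y\in S^{d-1}:N(y)>N_-+\eta\}$ contains two antipodal points $\pm u$. The spherical Laplacian of $f(y)=\exp(k\langle y,u\rangle)$ is
$$\Delta_Sf(y)=f(y)\big\{k^2(1-\langle y,u\rangle^2)-(d-1)k\langle y,u\rangle\big\}.$$
Fix $k$ so large that $\Delta_Sf>0$ outside $O$.

For $s>0$, let $w$ minimize $N-sf$ on $S^{d-1}$. If $s$ is small, then $w\notin O$. The smooth homogeneous function
$$y\mapsto\|y\|\big\{N(w)+sf(y/\|y\|)-sf(w)\big\},\qquad y\neq 0,$$
lies below $N$ and touches it at $w$. Its Hessian $H$ at $w$ vanishes on $\mathbb Rw$. On $w^\perp$, it equals $N(w)$ times the identity plus $s$ times the spherical Hessian of $f$, and is therefore positive definite for small $s$. Lemma 2, with $v=\nabla N(w)$, yields
$$\limsup_{\lambda\uparrow1}\ (1-\lambda)\|q(\lambda v)\|^2\ge\frac{\operatorname{tr}H}{2N(w)}=\frac{d-1}2+\frac{s\,\Delta_Sf(w)}{2N(w)}>\frac{d-1}2.\qquad■$$

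### 4.4 Proof of Theorem 2

(i) Let $t=U(\varepsilon/4)$ and $\widetilde X=X\mathbb 1_{\{N(X)\le t\}}$, and let $\widetilde\varphi$ be the function (2) for $\widetilde X$. We have $\mathbb P(X\ne\widetilde X)\le\varepsilon/4$ and $|N'(y;h)|\le N(h)$. Hence $\varphi'(q;h)\le\widetilde\varphi'(q;h)+\varepsilon N(h)/2$, that is,
$$\partial\varphi(q)\subset\partial\widetilde\varphi(q)+(\varepsilon/2)K.$$
The region of order $1-\varepsilon$ for $X$ is thus contained in the region of order $1-\varepsilon/2$ for $\widetilde X$. The upper bound follows by scale equivariance.

For the lower bound, let $0<t<U(5^d\varepsilon)$. By the usual volume argument, the unit sphere of $N$ is covered by at most $5^d$ balls of $N$-radius $1/2$ centered on it. There is therefore $e$ with $N(e)=1$ such that the event
$$B=\{N(X)>t,\ N(X/N(X)-e)\le1/2\}$$
has probability $p>\varepsilon$. On $B$, the triangle inequality gives $N(X-te)\le N(X)-t/2$.

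Let $\varphi_B$ be the function (2) for the law of $X$ given $B$, and let $q$ minimize it. Then $-N(q)\le\varphi_B(q)\le\varphi_B(te)\le-t/2$, so $N(q)\ge t/2$. The function $\varphi-p\varphi_B$ is convex with subgradients in $(1-p)K$, and $0\in\partial\varphi_B(q)$. Hence $q$ is a $v$-th quantile of $X$ for some $v\in(1-p)K$, and $r(1-\varepsilon)\ge t/2$.

(ii) Suppose that the conclusion fails. By McMullen's theorem, some $v\in\partial K$ lies in no facet and satisfies (15). The face $\partial N(w)$ contains $v$, so its dimension is at most $d-2$. Choose $e$ with $N(e)=1$, orthogonal both to $w$ and to $\partial N(w)-v$, and let $X$ be uniform on $\{-e,e\}$. Then $N'(w;-X)=-\langle v,X\rangle$. Lemma 2, with $H=R\,\Pi_w$, gives $\limsup_{\varepsilon\downarrow0}\varepsilon^{1/2}G(\varepsilon)>0$, a contradiction.

(iii) Let $N$ be polyhedral, so that $N=\max_k\langle k,\cdot\rangle$ over the vertices $k$ of $K$. Each $w$ with $N(w)=1$ has an open neighborhood $O_w$ at whose points the maximum is attained only by vertices that attain it at $w$. Thus $N'(\cdot\,;-w)=-1$ on $O_w$. By compactness, there is $\delta>0$ such that every closed $N$-ball of radius $\delta$ centered on the unit sphere of $N$ is contained in some $O_w$.

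If $N(X)\le1$ and $N(q)\ge1/\delta$, then $(q-X)/N(q)$ takes its values in a single $O_w$, and $\varphi'(q;-w)=-1$. By (8), $q$ is not a $v$-th quantile for any $v$ with $N^\circ(v)<1$. Hence $G\le1/\delta$.

Conversely, assume $G\le C$. Let $0<\delta<\min(1,1/C)$, and let $X$ be uniform on the unit ball of $N$. Then $\varphi$ is differentiable. If $N(y)=1$, the point $y/\delta$ is not a quantile, so $\nabla\varphi(y/\delta)\in\partial K$. There is thus $w$ with $N(w)=1$ such that $\mathbb E\langle\nabla N(y-\delta X),w\rangle=1$.

It follows that $\langle\nabla N,w\rangle=1$ almost everywhere on the open $N$-ball $O$ of center $y$ and radius $\delta$. Therefore $N(z-sw)=N(z)-s$ for $z\in O$ and small $s>0$. If $z\in O$ is an extreme point of the unit ball of $N$, the decomposition
$$z=(1-s)\frac{z-sw}{1-s}+sw$$
forces $z=w$. Each such $O$ thus contains at most one extreme point. By compactness there are finitely many extreme points, and $N$ is polyhedral.

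(iv) Take linearly independent points $x_1,x_2$ near which $N$ is linear, and let $X$ be uniform on $\{\pm x_1,\pm x_2\}$. The convex function $\varphi$ is constant near $0$, so all points near $0$ are medians.

Now let $d$ be even. Let $w_1,\dots,w_\ell$ be the vertices of the unit ball of $N$, and put $\mathcal D=\partial_{w_1}^2\cdots\partial_{w_\ell}^2$. Given $z\neq0$, let $w_i$ be a vertex of the smallest face of that ball containing $z/N(z)$. Every vertex $k$ of $K$ with $\langle k,z\rangle=N(z)$ satisfies $\langle k,w_i\rangle=1$. Hence $\partial_{w_i}N=1$ near $z$, and $\mathcal DN=0$ near $z$.

The Schwartz distribution $\mathcal DN$ is therefore supported by $\{0\}$, and it is homogeneous of degree $1-2\ell$. It is thus a linear combination of derivatives of order $2\ell-1-d$ of the Dirac mass, or zero if that number is negative. This order is odd, while $\mathcal DN$ is even, so $\mathcal DN=0$.

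Let $\chi\ne0$ be a test function, and let $f$ be a smooth, compactly supported density that is positive on the support of $\chi$. For small $s>0$, $f+s\mathcal D\chi$ is a density. It differs from $f$, as the Fourier transform shows. The two densities have the same convolution with $N$, hence the same quantiles. ■

### 4.5 Proof of Theorem 3

(i) If $N(y+z)=N(y)+N(z)$, then $\langle\theta,y\rangle\langle\theta,z\rangle\ge0$ for every $\theta=\theta_j$, hence for every $\theta\in S^{d-1}$. So $y$ and $z$ lie on a common half-line from the origin, and $N$ is strictly convex.

If $q\ne q'$ are two $v$-th quantiles, then $N(q+q'-2X)=N(q-X)+N(q'-X)$ a.s. This forces $X$ onto the line through $q$ and $q'$. When quantiles are unique, $v\mapsto q(v)$ is locally bounded and has a closed graph, so it is continuous.

Let $n(\varepsilon)$ be the smallest $n\ge d$ with $2R_n<N_-\varepsilon$. It tends to infinity as $\varepsilon\downarrow0$. For $n=n(\varepsilon)>d$ and any $\beta>0$,
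$$N_-\varepsilon\le2R_{n-1}\le2\Delta_n^\beta\sum_{j\ge d}a_j\Delta_j^{-\beta}. \tag{16}$$
Lemma 3 then gives $G(\varepsilon)=O(\varepsilon^{-(d+1)/\beta})$, and $\beta$ is arbitrary.

(ii) Fix any sequence $(\theta_j)$ as in the definition of a sliced norm. There is a multiple $\mu$ of the surface measure on $S^{d-1}$ such that $\|y\|=\int|\langle\theta,y\rangle|\,\mu(d\theta)$. Take $n_0\ge d$. For $j\le n_0$, let $a_j>0$ be the $\mu$-measure of the Voronoi cell of $\theta_j$ among $\theta_1,\dots,\theta_{n_0}$. If $n_0$ is large, $\sum_{j\le n_0}a_j|\langle\theta_j,y\rangle|$ is within $\delta\|y\|/2$ of $\|y\|$ for all $y$.

For $n>n_0$, choose $\varepsilon_n>0$ such that
$$g(\varepsilon)\ge\frac{1+\delta}{1-\delta}\,\Delta_n^{-d-1}\quad\text{for all }\varepsilon\le\varepsilon_n.$$
For $j>n_0$, put
$$a_j=2^{-j}\min\Big(\frac\delta2,\ \Delta_j^{\,j},\ \frac{1-\delta}2\min_{n_0<n\le j}\varepsilon_n\Big).$$
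Then $(S)$ holds, and $1-\delta\le N_-\le N_+\le1+\delta$. Moreover, $2R_{n-1}\le(1-\delta)\varepsilon_n$ for all $n>n_0$. If $n=n(\varepsilon)>n_0$, the first inequality in (16) gives $\varepsilon\le\varepsilon_n$. Lemma 3 now yields $G(\varepsilon)\le g(\varepsilon)$. ■

### 4.6 Proofs of Theorem 4 and of its corollaries

**Proof of Theorem 4.** Write $\lambda=1-\varepsilon$ and $q(\lambda v)=t(\lambda)w+z(\lambda)$, with $z(\lambda)\perp w$.

(i) Univariate quantiles are bounded when their order stays in a compact subset of $(0,1)$. Also, a limit of quantiles is a quantile of the limiting order. Since $(\theta_i)_{i\in I}$ is a basis of $w^\perp$, the statement follows from Lemma 5(i).

(ii) Applying (5) to $I\cup\{j\}$ and $y=w$ gives $|c_j|\ge\Delta_j$ for $j>\max I$. By $(S)$, Lemma 6 applies for every $\alpha>0$. This is the only place where $(S)$ is used in this proof.

By (i) and Lemma 5(ii), there is $b>0$ such that, for $\lambda$ close to $1$,
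$$T_b(t(\lambda))\le\varepsilon N(w)\le T_{-b}(t(\lambda)). \tag{17}$$
Since $A>0$, the nonincreasing function $T_b$ is everywhere positive. Hence $t(\lambda)\to+\infty$. As $z(\lambda)$ is bounded, $q(\lambda v)/\|q(\lambda v)\|\to w$ and $V(\|q(\lambda v)\|)\sim V(t(\lambda))$. Dividing (17) by $V(t(\lambda))$ and using Lemma 6 proves (7).

(iii) Put $\varepsilon_n=1-\lambda_n$ and $t_n=t(\lambda_n)$, and write $\widehat q_n(\lambda_nv)=\widehat t_nw+\widehat z_n$ with $\widehat z_n\perp w$. Let $\widehat T_b$ be the empirical version of $T_b$.

Apply Lemma 5(i) to the empirical distribution. For large $n$, the coordinates $\langle\theta_i,\widehat z_n\rangle$, $i\in I$, are sample quantiles whose orders lie in a fixed compact subset of $(0,1)$. By the law of large numbers, there is $b>0$ such that $\mathbb P(\|\widehat z_n\|<b)\to1$. On this event, Lemma 5(ii) gives
$$\widehat T_b(\widehat t_n)\le\varepsilon_nN(w)\le\widehat T_{-b}(\widehat t_n). \tag{18}$$

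Fix $x>0$. The variable $\widehat T_{\pm b}(xt_n)$ is an average of $n$ independent, identically distributed variables with values in $[0,2N(w)]$. By Lemma 6 and (7), its mean is equivalent to $x^{-\alpha}\varepsilon_nN(w)$. Its variance is therefore $O(\varepsilon_n/n)=o(\varepsilon_n^2)$, and
$$\frac{\widehat T_{\pm b}(xt_n)}{\varepsilon_nN(w)}\to x^{-\alpha}\quad\text{in probability.}$$
The functions $\widehat T_{\pm b}$ are nonincreasing. By (18), with probability tending to $1$, we have $\widehat t_n<xt_n$ if $x>1$ and $\widehat t_n>xt_n$ if $x<1$. Hence $\widehat t_n/t_n\to1$ in probability, and the result follows. ■

**Proof of Corollary 1.** By (7), $V(\|q(\lambda v)\|)/V(\|q(\lambda'v)\|)\sim(1-\lambda)/(1-\lambda')$. Since $V$ is regularly varying with index $-\alpha$, the ratio $\|q(\lambda v)\|/\|q(\lambda'v)\|$ is equivalent to $((1-\lambda')/(1-\lambda))^{1/\alpha}$. Both directions tend to $w$, which proves the first statement. The second follows from the first and Theorem 4(iii). ■

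**Proof of Corollary 2.** Fix $i\ge1$, and choose $I\ni i$ and $w$ as in (6). On the corresponding facet, surface measure is a multiple of Lebesgue measure in $\tau$. By Theorem 4(i), $\langle\theta_i,X\rangle$ and $\langle\theta_i,Y\rangle$ have a common quantile of order $(1+\tau_i)/2$ for almost every $\tau_i\in(-1,1)$. Quantiles are unique at all but countably many orders, so these two variables have the same distribution. The characteristic functions of $X$ and $Y$ thus agree on the dense set $\bigcup_i\mathbb R\theta_i$, hence everywhere. ■

### 4.7 Proof of Proposition 2

Almost surely, $(\theta_j)$ is dense and any $d$ of its terms are linearly independent. A coordinate $\Theta_1$ of a uniform vector on $S^{d-1}$ satisfies $\mathbb P(|\Theta_1|\le x)\le Cx$ for $x>0$.

(i) For $|I|=d$, let $D_I$ be the smallest distance from one of the $\theta_i$, $i\in I$, to the span of the others. Expanding $y$ in the dual basis gives
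$$\|y\|\le\frac d{D_I}\max_{i\in I}|\langle\theta_i,y\rangle|.$$
Each of these distances is distributed as $|\Theta_1|$. A union bound over $I\subset\{1,\dots,n\}$ yields $\mathbb P(\Delta_n<n^{-d-2})\le Cn^{-2}$. By the Borel–Cantelli lemma, almost surely $\Delta_n\ge n^{-d-2}$ for all large $n$. This proves $(S)$. The bound on $G$ follows from Lemma 3 with $n$ of order $\log(1/\varepsilon)$.

(ii) There are countably many choices of $I$ and of the sign of $w$. We fix one, and condition on $(\theta_i)_{i\in I}$. The $c_j$, $j\notin I$, are then independent copies of $\Theta_1$.

Let $1<\gamma<\kappa$, and choose $p$ with $1/(\kappa-1)<p<\min(1,1/(\gamma-1))$. Then
$$\mathbb E\Big(\sum_{j\notin I}a_j|c_j|^{1-\gamma}\Big)^p\le\mathbb E|\Theta_1|^{-p(\gamma-1)}\sum_{j\ge1}j^{-p(\kappa-1)}<\infty.$$
By monotonicity in $\gamma$, almost surely $\sum_{j\notin I}a_j|c_j|^{1-\gamma}<\infty$ for all $\gamma<\kappa$. If $\alpha<\kappa$, Lemma 6 applies. The proof of Theorem 4(ii) then gives (7), and the limit $1/\alpha$ follows.

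Assume now $\alpha\ge\kappa$. Inequalities (17) still hold, since they rest only on Lemma 5. For $1<\gamma<\kappa$ we have $\mathbb E\|X\|^\gamma<\infty$, and Markov's inequality gives
$$T_{-b}(t)\le Ct^{-\gamma}\sum_{j\notin I}a_j|c_j|^{1-\gamma},\qquad t>0. \tag{19}$$

For a lower bound, let $O$ be a member of a fixed countable base of open subsets of $S^{d-1}$, and assume that $O$ meets $w^\perp$. For large $k$, each event
$$\{\theta_j\in O,\ 2^{-k-1}\le c_j\le2^{-k}\},\qquad j\notin I,$$
has probability at least $c\,2^{-k}$. By independence and the Borel–Cantelli lemma, the following holds almost surely: for every such $O$ and all large $k$, one of these events occurs with $j\le k^22^k$.

The support of $\nu$ contains a point $y_0$ with $\Pi_wy_0\ne0$. Hence $X$ lies with positive probability in a small conic neighborhood of $y_0$, arbitrarily far from the origin. There are thus $p_0>0$ and a set $O$ as above, containing $\Pi_wy_0/\|\Pi_wy_0\|$, such that $\mathbb P(\langle\theta,X\rangle>1+b)\ge p_0$ for all $\theta\in O$. Keeping a single term of the series, we obtain for large $k$
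$$T_b(t)\ge p_0\,2^{-k}(k^22^k)^{1-\kappa}\quad\text{for all }t\le2^k. \tag{20}$$
By (19) and (20), both $T_b(t)$ and $T_{-b}(t)$ are $t^{-\kappa+o(1)}$ as $t\to\infty$. Then (17) gives $t(\lambda)=(1-\lambda)^{-1/\kappa+o(1)}$, which completes the proof. ■
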